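# ON SOLVING STRICTLY FEASIBLE RATIONAL LINEAR SYSTEMS FROM THEIR MOST VIOLATED ROWS, IN RANDOMIZED POLYNOMIAL TIME AND SUBQUADRATIC MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider any number of linear inequalities in $n$ variables, with $L$-bit integer coefficients, accessed through a deterministic routine that returns a most violated row. Suppose that some point with coordinates bounded by $2^L$ satisfies them with margin $2^{-L}$. We give a randomized, finitely convergent method which, with probability at least $9/10$, takes time polynomial in $n$ and $L$ and stores the equivalent of $O(\sqrt n\log(nL))$ vectors with $O(L)$-bit entries. The ellipsoid method stores $n$ vectors. The same bounds hold for linear optimization to accuracy $2^{-L}$ over a rational polytope given by a separation routine and an interior point.

## 1. Introduction

The linear case of the Convex Feasibility Problem asks for a point $x\in\mathbb R^n$ such that

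$$\langle a_j,x\rangle\le b_j\qquad(1\le j\le m).\tag{1}$$

We take the coefficients to be integers of absolute value at most $2^L$, where $L\ge\log_2n$. The system is implicit: $m$ may be exponential in $n$, and rows cannot be requested by their index. Instead a routine receives $x$ and returns a row maximizing $\langle a_j,x\rangle-b_j$. Lagrangian duals of integer programs and submodular minimization lead to this situation. We assume a Slater condition of the form

$$\langle a_j,x^*\rangle-b_j+2^{-L}\le0\quad(1\le j\le m)\qquad\text{for some }x^*\text{ with }\|x^*\|_\infty\le2^L.\tag{2}$$

Two kinds of finitely convergent methods apply. Row-action methods [6], such as the relaxation method [19], keep a few $n$-vectors. Iusem and Moledo [11] showed how vanishing perturbations make them terminate when the margin is unknown; see [2], [13] for later developments. But the relaxation method can take exponentially many steps [9]. Shor's method [21], and the ellipsoid and cutting plane methods that followed it [10], take polynomially many. They keep an $n\times n$ matrix or about $n$ rows, and it is noted in [11] that Shor's method falls outside the row-action class.

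We show that polynomial time does not require so much memory. Under (2), a randomized method solves (1) with probability at least $9/10$ in time polynomial in $n$ and $L$, independently of $m$, using

$$O\big(n^{3/2}L\log(nL)\big)\tag{3}$$

bits. It leaves the constraints unchanged, receives them one at a time, and does not need to know $L$.

The trade-off between memory and oracle calls was posed for general convex functions by Woodworth and Srebro [22]. Small memory is known to cost polynomial factors in the number of calls [16], [17]. For general convex sets given by a separation oracle, with no interior point known, it costs superpolynomial factors [4], [23]. The closest upper bound we know is due to Blanchard, Zhang and Jaillet [5]. At accuracy $2^{-L}$ it uses $O(n^2L/k)$ bits and $(O(nL/k))^k$ calls, so it is polynomial only when the saving $k$ is bounded. We know of no earlier polynomial method for (1) that saves a power of $n$.

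Our method uses a preconditioning matrix but recomputes its entries whenever they are needed. A point where $r$ pieces of a polyhedral function meet costs one vector to store, and those pieces can be recovered by queries near it. This observation appears in [4, Section 3.1] as an obstacle to proving lower bounds. We show how to choose the point so that the recovered pieces repair the preconditioner in $r/4$ directions, at the cost of $O(r^2)$ further numbers. Taking $r$ near $\sqrt n$ gives (3). The outer iteration, which follows a slowly changing body by random walks, is standard; compare [3].

The proof uses the bound on the coefficients in an essential way, and it does not cover arbitrary convex inequalities. The polynomial has high degree, and the memory is still more than the few vectors of a row-action method.

## 2. Convergence Results

We assume that $n$ exceeds an absolute constant, adding variables confined to $[-1,1]$ if necessary. Time counts bit operations and oracle calls. Memory includes all work space outside the oracle, and random bits can be read only once.

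We write $\mathrm{poly}$ for a quantity bounded by a polynomial in $n$ and $L$. Put $\beta=(nL)^{-3}$, and call an event *likely* if its probability is $1-O(\beta)$. Let $r$ be the least multiple of $4$ with $r^2\ge n$. The Euclidean norm is $\|\cdot\|$, and $\|v\|_A^2=v^TAv$.

A vector is *short* if it equals $a/q$, where $q$ and the entries of $a$ are integers of $O(L)$ bits. A vector or matrix is *dyadic* if its entries are short and their denominators are powers of two. The constants in $O(L)$ are absolute, and each may depend on those chosen before it. For a short vector $\xi$, let $\tilde\xi$ be obtained by rounding its denominator up to a power of two. Thus $\tilde\xi=t\xi$ with $1/2<t\le1$.

If the rows of $R$ are $d$ linearly independent short vectors, then $\det RR^T\ge2^{-O(dL)}$ and $\|R\|\le2^{O(L)}$. Hence the singular values of $R$, in decreasing order, satisfy

$$\sigma_i(R)\ge2^{-O(L)}\qquad(i\le3d/4).\tag{4}$$

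A dyadic matrix is *available* if a deterministic routine returns any requested entry in polynomial time. It need not be stored. The first lemma combines classical tools [7]; see [14] for much faster linear algebra in linear space.

**Lemma 1.** Let $A$ be an available matrix of order at most $n$. Then $\det A$ can be computed in polynomial time with $O(nL)$ additional bits. If $A\succeq2^{-O(L)}I$, the same resources make available a matrix $T$ with

$$\tfrac12I\preceq T^TAT\preceq2I.$$

We call $T$ a *frame* of $A$.

**Proof.** Scale $A$ to have integer entries. Modulo a prime larger than $n$, the traces of $A,A^2,\dots,A^n$ can be computed by repeated matrix-vector products while holding $O(n)$ residues. Newton's identities then give $\det A$ modulo that prime. The determinant has $O(nL)$ bits, so incremental Chinese remaindering with primes of $O(\log(nL))$ bits recovers it.

Orthonormalizing the standard basis for the inner product defined by $A$ gives a matrix $T_0$ with $T_0^TAT_0=I$. The nonzero entries in its $j$-th column are signed minors of $A$ divided by $\sqrt{D_{j-1}D_j}$, where the $D_j$ are the leading principal minors. Rounding them to $O(L)$ bits gives $T$. ∎

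**Lemma 2.** Let $\gamma$ be the gauge of a convex body with $0$ in its interior, computable in polynomial time at short points. Suppose that $\gamma$ is within a polynomial factor of $\|\cdot\|_A$, where $A\succeq2^{-O(L)}I$ is available. Fix a constant $\nu$ and a tolerance $\tau\ge1/\mathrm{poly}$. In polynomial time, with $O(nL)$ additional bits, we can generate a dyadic vector which, except with probability $\tau$, lies within $2^{-\nu L}$ of a random vector with density proportional to $e^{-\gamma}$.

**Proof.** We use the following result of Applegate and Kannan [1]; see also [8]. Let $g$ be convex and $\alpha$-Lipschitz on a cube of side $D$. The lazy Metropolis walk with weights $e^{-g}$, on a grid of mesh $h\le1/(\alpha\sqrt n)$, comes within total variation distance $\tau$ of its stationary law in a number of steps polynomial in $n$, $D/h$ and $1/\tau$.

Take $g=\gamma\circ T$, where $T$ is a frame of $A$. Its Lipschitz constant is polynomial. Under the density proportional to $e^{-g}$ we have $\mathbb Eg=n$, so a cube of polynomial side carries all but $\tau/4$ of the mass. For a suitable $h=1/\mathrm{poly}$, the density varies by a factor at most $1+\tau/4$ on each cell.

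Run the walk with tolerance $\tau/4$, choose a uniform point of the last cell, and apply $T$. It suffices to compute the acceptance probabilities and the final point to $O(L)$ bits. Only the current point and counters are stored. ∎

From now until Theorem 1, $N$ is a norm satisfying the following assumptions.

(a) $N(v)=\max_{\xi\in\Xi}\langle\xi,v\rangle$, where $\Xi=-\Xi$ is a finite set of short vectors, and $N(v)\ge2^{-O(L)}\|v\|$.

(b) For every short $v$, a deterministic polynomial time routine returns a maximizer $\xi(v)\in\Xi$, using $O(nL)$ bits.

(c) $N$ is within a polynomial factor of $\|\cdot\|_{M'}$ for some available matrix $M'$.

Our aim is to replace $M'$ by a matrix whose description is small and does not refer to $M'$. We use (c) only to draw samples by Lemma 2. The polynomial in (c) therefore affects running times, but none of the inequalities below.

Let $w$ have density proportional to $e^{-N}$, and put $\Gamma=\mathbb E\,ww^T$ and $H=\Gamma^{-1}$. On any line $w^0+tv$, the logarithm of the conditional density of $t$ is $N(v)$-Lipschitz. Consequently

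$$\text{the conditional density of }t\text{ is at most }N(v)/2.\tag{5}$$

Let $N^*$ be the dual norm. A density bounded by $1/2$ has variance at least $1/3$. Applying (5) with $N(v)=1$ and $\langle s,v\rangle=N^*(s)$ gives $\|s\|_\Gamma\ge N^*(s)/2$. Since $\mathbb EN(w)^2=n(n+1)$, we also have $\|s\|_\Gamma\le2nN^*(s)$. By duality,

$$\tfrac12\|v\|_H\le N(v)\le2n\|v\|_H.\tag{6}$$

In Lemmas 3 to 6, $M\succeq2^{-O(L)}I$ is an available matrix, namely the part of the new preconditioner built so far. We denote by $\mu_1\ge\dots\ge\mu_n$ the eigenvalues of $M^{-1}H$. Large eigenvalues correspond to directions in which $M$ is still too small.

**Lemma 3.** In polynomial time, with $O(rnL)$ additional bits, we can compute a dyadic $n\times r$ matrix $U$ for which it is likely that

$$\|u\|\le N(Uu)\le\mathrm{poly}\cdot\|u\|,\qquad\|Uu\|_M^2\le\frac{\mathrm{poly}}{\mu_r}\|u\|^2\qquad(u\in\mathbb R^r).\tag{7}$$

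**Proof.** Let $T$ be a frame of $M$. Then $T^THT$ has $r$ orthonormal eigenvectors with eigenvalues at least $\mu_r/2$. Let them be the rows of $E$. Draw an $n\times r$ matrix $Z$ with independent entries uniform in $[-1,1]$.

For a fixed unit vector $a$ and a column $z$ of $Z$, we have $\Pr(|\langle a,z\rangle|\le t)\le t\sqrt n$. So it is likely that every column of $EZ$ is at distance at least $\beta/(r\sqrt n)$ from the span of the others. Then $\sigma_r(EZ)\ge1/\mathrm{poly}$, and this persists when $Z$ is rounded to $O(L)$ bits. Put $V=TZ$. By (6),

$$N(Vu)^2\ge\frac{\mu_r}{\mathrm{poly}}\|u\|^2,\qquad\|Vu\|_M^2\le2nr\|u\|^2.\tag{8}$$

It remains to choose a good basis of the range of $V$. Start with the $r\times r$ matrix $A=2^{-O(L)}I$, small enough that $\|u\|_A\le N(Vu)$. While some column $u$ of the frame $T_A$ of $A$ has $N(Vu)>4$, add $V^T\tilde\xi\tilde\xi^TV$ to $A$, where $\xi=\xi(Vu)$.

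Each addition multiplies $\det A$ by at least $1+\langle\tilde\xi,Vu\rangle^2/\|u\|_A^2\ge3$. After $k$ additions, $\|u\|_A^2\le(k+1)N(Vu)^2$ for all $u$. So the process stops with $k=O(rL)$, and then

$$\|u\|/\sqrt{2(k+1)}\le N(VT_Au)\le4\sqrt r\,\|u\|.$$

Take for $U$ the product of $VT_A$ and a suitable power of two. The second part of (7) follows from (8). ∎

Fix such a $U$. Draw $w$ as above, and independently draw $y$ uniformly from $[-\frac1{2r},\frac1{2r}]^r$. Put $\lambda=8r^2n/\beta$, and define

$$u=\operatorname*{argmin}_{u'\in\mathbb R^r}\Big\{N(w+Uu')+\frac{\|u'\|^2}{2\lambda}-\langle y,u'\rangle\Big\},\qquad x=w+Uu.\tag{9}$$

Since $\|y\|\le1/2$, comparison with $u'=0$ gives $\|u\|\le4N(w)$. The subdifferential $\partial N(x)$ is a face of the polytope $C=\operatorname{conv}\Xi$. Let $S$ be the linear subspace parallel to this face.

**Lemma 4.** It is likely that $\dim S=r$ and

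$$\|s\|_\Gamma\le\mathrm{poly}\cdot\|U^Ts\|\qquad(s\in S).\tag{10}$$

**Proof.** Consider the partial Moreau envelope

$$\phi(z)=\min_{u'}\Big\{N(z+Uu')+\frac{\|u'\|^2}{2\lambda}\Big\}.$$

It is convex and $1$-Lipschitz with respect to $N$. By the optimality conditions, every $z$ can be written as

$$z=x'+\lambda UU^T\xi,\qquad\xi\in\partial N(x').\tag{11}$$

In any such representation, $-\lambda U^T\xi$ is the minimizer and $\xi\in\partial\phi(z)$. For $z=w+\lambda Uy$ we get $x'=x$ and $u=\lambda(y-U^T\xi)$.

For a face $G$ of $C$ with parallel subspace $S_G$, let $W_G$ be the convex set of points (11) with $\partial N(x')=G$. These finitely many sets cover $\mathbb R^n$. Hence $z=w+\lambda Uy$ almost surely lies in the interior of one of them.

The points $x'$ with $\partial N(x')=G$ lie in $S_G^\perp$. So, when $W_G$ has interior, the linear map $(x',s)\mapsto x'+\lambda UU^Ts$ from $S_G^\perp\times S_G$ to $\mathbb R^n$ is onto, and therefore bijective. In particular $U^T$ is injective on $S_G$, and $\xi=\nabla\phi$ is affine in the interior of $W_G$.

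Choose a basis $s_1,\dots,s_d$ of $S=S_G$ such that the vectors $U^Ts_i$ are orthonormal. Differentiating (11) and taking inner products with the $s_i$ gives

$$\nabla^2\phi(z)=\frac1\lambda\sum_{i=1}^ds_is_i^T.\tag{12}$$

It follows that the Jacobian of $u$ with respect to $y$ has trace $\lambda(r-d)$. The map $y\mapsto u$ is Lipschitz and bounded by $4N(w)$. Integrating each $\partial u_i/\partial y_i$ over its interval of length $1/r$, we obtain

$$\lambda\,\mathbb E(r-d)\le8r^2\,\mathbb EN(w)=8r^2n.$$

Thus $d=r$ except with probability $\beta$.

Along a line with direction $v$, the derivative of $\phi$ is nondecreasing and stays in $[-N(v),N(v)]$. By (5), $\mathbb E\,v^T\nabla^2\phi(z)v\le N(v)^2$. Sum this over an $H$-orthonormal basis, and use (6) and (12):

$$\mathbb E\sum_i\|s_i\|_\Gamma^2\le4n^3\lambda.$$

Markov's inequality and the Cauchy–Schwarz inequality give (10). ∎

We can afford only $O(L)$ bits for each coordinate of $x$. Queries near the rounded point may therefore return vectors outside $\partial N(x)$. The next lemma shows that these add few dimensions. It plays the role of an isolation lemma [20], and its proof uses Minty's change of variables [18].

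**Lemma 5.** There is $\delta=2^{-O(L)}$ for which it is likely that

$$\Xi_\delta=\{\xi\in\Xi:\langle\xi,x\rangle\ge N(x)-\delta\}$$

spans a subspace of dimension at most $5r/4$.

**Proof.** Let $D(w)$ be the set of $\xi\in C$ such that $\langle\xi'-\xi,w\rangle\le\delta$ for all $\xi'\in C$ with $U^T\xi'=U^T\xi$. Since $x-w$ is in the range of $U$, we have $\operatorname{conv}\Xi_\delta\subset D(w)$. For a set $J$ of $r/4$ coordinates, put $\pi_J(\xi)=(U^T\xi,\xi_J)\in\mathbb R^{5r/4}$. Let $\mathcal E$ be the likely event $N(w)\le n/\beta$, on which $\|w\|\le2^{O(L)}$. We claim that

$$\mathbb E\big[1_{\mathcal E}\operatorname{vol}\pi_J(D(w))\big]\le2^{O(rL)}\delta^{r/8},\tag{13}$$

with an implied constant independent of $\delta$.

Fix the value of $U^T\xi$ and the coordinates of $w$ outside $J$. Let $\Omega$ be the set of pairs $(w_J,\xi_J)$ that arise with $\xi\in D(w)$ and $N(w)\le n/\beta$. By the definition of $D$, any two such pairs satisfy

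$$\langle\xi'_J-\xi_J,\;w_J-w'_J\rangle\le2\delta.$$

If moreover $w_J+\xi_J=w'_J+\xi'_J$, then $\|\xi'_J-\xi_J\|^2\le2\delta$. The volume preserving change of variables to $(w_J+\xi_J,\xi_J)$ therefore shows that $\operatorname{vol}\Omega\le2^{O(rL)}\delta^{r/8}$.

The conditional density of $w_J$ is at most $2^{O(rL)}$, because its logarithm is $2^{O(L)}$-Lipschitz. Integrating over the value of $U^T\xi$, which lies in a ball of polynomial radius, proves (13).

Now suppose that the conclusion of Lemma 4 holds and that $\Xi_\delta$ spans more than $5r/4$ dimensions. The subspace parallel to its affine hull has dimension at least $5r/4$. It contains $S$, so $U^T$ maps it onto $\mathbb R^r$, with a kernel of dimension at least $r/4$. Hence some $\pi_J$ maps it onto $\mathbb R^{5r/4}$.

Then $\pi_J(D(w))$ contains a nondegenerate simplex with short vertices, whose volume is at least $2^{-O(rL)}$. There are at most $n^{r/4}\le2^{rL}$ sets $J$. By (13) and Markov's inequality, this happens together with $\mathcal E$ with probability at most $2^{O(rL)}\delta^{r/8}$. For a suitable $\delta=2^{-O(L)}$, that is less than $\beta$. ∎

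**Lemma 6.** In polynomial time, with $O(rnL)$ additional bits, we can compute a record of $O(nL)$ bits which, together with the routine in (b), makes available a matrix $\Sigma\succeq0$. It is likely that

$$\Sigma\preceq4H,\qquad\frac{\det(M+\Sigma)}{\det M}\ge\Big(\frac{\mu_r}{\mathrm{poly}}\Big)^{r/4}.\tag{14}$$

**Proof.** Assume the conclusions of Lemmas 3, 4 and 5.

*The point.* A $1$-Lipschitz convex function on the unit ball of $\mathbb R^r$ can be minimized to accuracy $\epsilon\le r^{-1/2}$, from its values and subgradients, in time polynomial in $r$ and $\log(1/\epsilon)$ and with $O(r^2\log(1/\epsilon))$ bits [5, Theorem 3.2 with $p=1$, and Remark 2.1]. Apply this to (9), after rescaling, with $w$ and $y$ known to $O(L)$ bits. The objective is $1/\lambda$-strongly convex. So we obtain a dyadic $\hat x$ with $\|\hat x-x\|\le2^{-\nu L}$, for any constant $\nu$ we choose.

*The rows.* We find $3r/4$ linearly independent members of $\Xi_\delta$, each returned by a query that differs from $\hat x$ in at most $r$ coordinates.

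Suppose that $d<3r/4$ have been found, and form the matrix having them as rows. Choose a set $F$ of $d$ columns with a nonzero minor whose absolute value cannot be more than doubled by exchanging one column. As in [12], this takes $O(rL)$ exchanges. For $i\notin F$, let $v^i$ be the null vector supported on $F\cup\{i\}$ whose $i$-th coordinate is $1$. By Cramer's rule its entries are at most $2$ in absolute value.

The face $\partial N(x)$ has $r+1$ affinely independent vertices. Let $\Delta$ be the matrix whose rows are their differences from one of them. By (4) and $d<3r/4$, some unit null vector $v$ has $\|\Delta v\|\ge2^{-O(L)}$. This $v$ is a combination of the $v^i$ with coefficients in $[-1,1]$. So there are a vector $v'=\pm v^i$ and a vertex $\xi'$ of $\partial N(x)$ with

$$\langle\xi',v'\rangle\ge2^{-O(L)}.$$

Let $\hat v$ be a rounding of $v'$ with the same support, let $\eta$ be a small power of two, and put $\xi=\xi(\hat x+\eta\hat v)$. Write $\hat x+\eta\hat v=x+\eta v'+e$. The maximality of $\xi$ gives

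$$0\le N(x)-\langle\xi,x\rangle=\langle\xi'-\xi,x\rangle\le\langle\xi-\xi',\eta v'+e\rangle.\tag{15}$$

Choose $\eta=2^{-O(L)}$ so that the right side is at most $\delta$ whenever $\|e\|\le\eta$. Then $\xi\in\Xi_\delta$, and this holds for every choice of $i$ and sign. Next choose the precision of $\hat x$ and $\hat v$ so high that (15) implies

$$\langle\xi,v'\rangle\ge\langle\xi',v'\rangle-2^{O(L)}\|e\|/\eta>0.$$

Since $v'$ is an exact null vector, $\xi$ is independent of the earlier rows. We find a suitable $i$ and sign by trying all of them and testing independence with Lemma 1.

*The coefficients.* Let $R$ have as rows the vectors $\tilde\xi$, for the $3r/4$ vectors $\xi$ just found. Let $\hat\Gamma$ be the average of $ww^T$ over polynomially many fresh samples from Lemma 2, their number being a power of two. Since $\mathbb E\|w\|_H^4\le\mathrm{poly}$, Chebyshev's inequality in the Frobenius norm makes it likely that

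$$\tfrac12\Gamma\preceq\hat\Gamma\preceq2\Gamma.$$

We accumulate only the small matrix $R\hat\Gamma R^T$. Put $A=R\hat\Gamma R^T+\zeta I$, where the power of two $\zeta=2^{-O(L)}$ is chosen below. Let $B$ be a frame of $A$, so that $\frac12A^{-1}\preceq BB^T\preceq2A^{-1}$. Define

$$\Sigma=R^TBB^TR.$$

The record consists of $\hat x$, the sparse vectors $\hat v$, and $B$. It has $O((n+r^2)L)=O(nL)$ bits. Repeating the queries recovers $R$, and hence any entry of $\Sigma$. Moreover

$$\Sigma\preceq2R^T(R\hat\Gamma R^T)^{-1}R\preceq2\hat\Gamma^{-1}\preceq4H.$$

*The gain.* Let $S'$ be spanned by the first $r/2$ right singular vectors of $R$. By (4), every $s\in S'$ equals $R^T\alpha$ with $\|\alpha\|\le2^{O(L)}\|s\|_\Gamma$. Choose $\zeta$ so that $\zeta\|\alpha\|^2\le\|s\|_\Gamma^2$. Then, for all $v$,

$$\langle s,v\rangle^2\le\|\alpha\|_A^2\,\|Rv\|_{A^{-1}}^2\le6\|s\|_\Gamma^2\;v^T\Sigma v.\tag{16}$$

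Both $S$ and $S'$ lie in the span of $\Xi_\delta$. Therefore

$$\dim(S\cap S')\ge r+r/2-5r/4=r/4.$$

For nonzero $s\in S\cap S'$, put $v=UU^Ts$. By (16), (10) and (7), in that order,

$$v^T\Sigma v\ge\frac{\|U^Ts\|^4}{6\|s\|_\Gamma^2}\ge\frac{\|U^Ts\|^2}{\mathrm{poly}}\ge\frac{\mu_r}{\mathrm{poly}}\,v^TMv.$$

The map $s\mapsto v$ is injective. So $M^{-1}\Sigma$ has $r/4$ eigenvalues at least $\mu_r/\mathrm{poly}$, which proves (14). ∎

**Lemma 7.** Under (a), (b) and (c), we can compute in polynomial time, within the memory bound (3), a description of a matrix $M$. The description and the routine in (b) suffice to make $M$ available. Except with probability $O(\beta r\log(nL))$, the norms $N$ and $\|\cdot\|_M$ are within a fixed polynomial factor, which does not depend on the polynomial in (c).

**Proof.** Start from $M=2^{-O(L)}I\preceq H$, and perform $O(r\log(nL))$ rounds of the following kind. Let $v$ be the column of a frame of $M$ with the largest $N(v)$, and let $\xi=\xi(v)$. Obtain $\Sigma$ from Lemma 6. Store $\tilde\xi$ and the record of $\Sigma$, and replace $M$ by

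$$M+\tilde\xi\tilde\xi^T+\Sigma.$$

Each round stores $O(nL)$ bits. Each term of $M$ is recovered separately, without reference to the other terms or to $M'$. This gives the bounds on time and memory.

Assume that (14) holds in every round. By (6), we have $\tilde\xi\tilde\xi^T\preceq4n^2H$ and $N(v)^2\ge\mu_1/(8n)$. The latter gives

$$\tilde\xi^TM^{-1}\tilde\xi\ge\frac{\langle\tilde\xi,v\rangle^2}{\|v\|_M^2}\ge\frac{\mu_1}{64n}.$$

Hence there is a fixed polynomial $p\ge64n^2$ such that $\mu_n\ge1/p$ throughout, and each round increases $\log\det M$ by at least

$$g=\max\Big\{\log\frac{\mu_1}p,\ \frac r4\log\frac{\mu_r}p\Big\}.$$

Note also that no $\mu_i$ ever increases.

First consider $\Psi=\sum_i\log(p\mu_i)$, which is initially $O(nL)$. Each round decreases it by at least $g$. As long as $\mu_r\ge p^3$, we have, using $n\le r^2$,

$$1\le\Psi\le r\log(p\mu_1)+n\log(p\mu_r)\le2r\log\frac{\mu_1}p+2r^2\log\frac{\mu_r}p\le10rg.$$

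So $\Psi$ shrinks by the factor $1-1/(10r)$, and $\mu_r<p^3$ after $O(r\log(nL))$ rounds.

From then on consider

$$\Psi'=\sum_i\log\Big(1+\frac{\mu_i}{p^4}\Big)=\log\det(M+p^{-4}H)-\log\det M.$$

As long as $\mu_1\ge p^{14}$, we have $1\le\Psi'\le r\log(1+\mu_1)+n/p\le2r\log\mu_1$. Adding $\tilde\xi\tilde\xi^T$ decreases $\Psi'$ by

$$\log\frac{1+\tilde\xi^TM^{-1}\tilde\xi}{1+\tilde\xi^T(M+p^{-4}H)^{-1}\tilde\xi}\ \ge\ \log\frac{\mu_1/p}{1+p^5}\ \ge\ \tfrac12\log\mu_1\ \ge\ \frac{\Psi'}{4r}.$$

Adding $\Sigma$ does not increase it. After $O(r\log(nL))$ further rounds, therefore, $p^{-14}H\preceq M\preceq pH$. Now apply (6). ∎

A *separation routine* for (1) receives a rational point and either confirms that it satisfies (1) or returns some violated row.

**Theorem 1.** Let (1), with integer coefficients bounded by $2^L$, define a polytope $Q\subset[-2^L,2^L]^n$. Suppose that we are given a deterministic separation routine, an integer vector $c$ with $\|c\|_\infty\le2^L$, and an interior point $x^0$ of $Q$ whose numerators and common denominator are bounded by $2^L$. There is a randomized method that runs in time polynomial in $n$ and $L$, uses $O(n^{3/2}L\log(nL))$ bits, and with probability at least $9/10$ returns $x\in Q$ such that

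$$\langle c,x\rangle\le\min_{x'\in Q}\langle c,x'\rangle+2^{-L}.$$

**Proof.** Put $\theta=1/(2n+2)$, and call $x$ *central* in a convex body $K$ if $x+\theta(K-K)\subset K$. The centroid $\bar x$ satisfies $\bar x-K\subset n(K-\bar x)$, and hence $\bar x+2\theta(K-K)\subset K$. So every point of $\bar x+\theta(K-K)$ is central.

The method maintains three objects:

1) a polytope $K=\{x'\in Q:\|x'-x^0\|_\infty\le\rho,\ \langle c,x'\rangle\le t\}$, with $\rho$ and $t$ dyadic, which contains a ball of radius $2^{-O(L)}$;

2) a short point $x$, central in $K$;

3) a description, as in Lemma 7, for the norm $N$ whose unit ball is $(K-x)\cap(x-K)$.

This norm satisfies (a), with $\Xi$ formed by the vectors $\pm a/(b-\langle a,x\rangle)$ for the nonzero rows $\langle a,\cdot\rangle\le b$ of $K$. For (b), let $v$ be short and nonzero. The parameters at which the ray from $x$ in direction $v$ meets the hyperplanes of $K$ are short numbers, so distinct ones differ by at least $2^{-O(L)}$. After $O(L)$ bisection steps, any row violated at the outer endpoint is thus one that the ray meets first. This evaluates the gauge of $K-x$, and doing the same for $-v$ gives $\xi(v)$.

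Initially $t=n2^{2L}$, $x=x^0$, and $\rho=2^{-O(L)}$ is a power of two so small that $K$ is a cube. Then $\rho^{-2}I$ serves as the description.

*One step.* Suppose that $\rho$ or $t$ is changed so that the new polytope $K'$ satisfies

$$\tfrac12(K-x)\subset K'-x\subset2(K-K).\tag{17}$$

The gauge $\gamma$ of $K'-x$ is then within a polynomial factor of $N$, so Lemma 2 applies to it. A vector with density proportional to $e^{-\gamma}$ is distributed as the product of a uniform point of $K'-x$ and an independent Gamma variable of mean $n+1$. By Chebyshev's inequality, averaging polynomially many samples estimates the centroid of $K'$ within $\theta/2$ in the norm $N$, except with probability $\beta$.

The unit ball of $N$ lies in $K'-K'$ and contains a Euclidean ball of radius $2^{-O(L)}$. So rounding the estimate to a fixed precision of $O(L)$ bits gives a point $x'$ central in $K'$.

By (17) and centrality, the norm associated with $(K',x')$ is within a polynomial factor of $N$. Thus the old description supplies (c) for the new norm. Apply Lemma 7, and then discard $K$, $x$ and the old description. The factor in Lemma 7 is fixed, and the new description does not use the old one. Hence neither the distortion nor the cost grows from step to step.

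*First stage.* Double $\rho$ until $K=Q$. Each doubling gives $K\subset K'\subset x^0+2(K-x^0)$, which implies (17). This takes $O(L)$ steps.

*Second stage.* Let $x^*$ be an optimal point, and put $f^*=\langle c,x^*\rangle$ and $h=t-\langle c,x\rangle$. Centrality gives $x+\theta(x-x^*)\in K$, so

$$h\ge\theta(\langle c,x\rangle-f^*),\qquad\text{and hence}\qquad h\ge\tfrac\theta2(t-f^*).$$

If $h\le\theta2^{-L}$, return $x$, which has the required accuracy. Otherwise choose a dyadic $t'$ with

$$h/2\le t'-\langle c,x\rangle\le3h/4.$$

Then (17) holds, and $t'-f^*\le(1-\theta/8)(t-f^*)$. So this stage takes $O(nL)$ steps. Also $t'-f^*\ge\theta2^{-L-1}$. Hence $K'$ contains the image of $Q$ under a homothety with center $x^*$ and ratio $2^{-O(L)}$, which preserves 1).

Two descriptions are held at a time, which gives the memory bound. The total failure probability is $O(nL\cdot\beta r\log(nL))\le1/10$. The method aborts if it exceeds its bounds on time or memory, so these hold on every run. ∎

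We return to the feasibility problem, where no interior point is given and the margin is unknown. As in [11], we use a sequence of perturbations decreasing to zero, here $\varepsilon_k=2^{-k}$.

**Theorem 2.** Let (1) have integer coefficients bounded by $2^L$, satisfy (2), and be given by a deterministic routine returning a most violated row. There is a randomized method, not depending on $L$ or $m$, which with probability one stops at an exact solution of (1). Its expected time is polynomial in $n$ and $L$. With probability at least $9/10$, it takes polynomial time and uses $O(n^{3/2}L\log(nL))$ bits.

**Proof.** For $k=\lceil\log_2n\rceil,\lceil\log_2n\rceil+1,\dots$, consider the polytope

$$Q_k=\{(x,s):\ \langle a_j,x\rangle-s\le b_j\ \ (1\le j\le m),\ \ \|x\|_\infty\le2^k,\ \ -1\le s\le2^{k+2}\}.$$

A most violated row of (1) at $x$, together with the explicit bounds, gives a separation routine for $Q_k$. Run the method of Theorem 1 with parameter $k+2$, starting point $(0,2^{k+1})$ and objective $s$. Abort the run if it exceeds its bounds. If it returns $(x,s)$, test $x$ with one more call, and stop if $x$ solves (1).

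When $k\ge L$, the starting point is interior, and (2) shows that the minimum of $s$ is at most $-\varepsilon_k$. So the run returns a point with $s<0$ with probability at least $9/10$. The runs are independent, and run $k$ takes time polynomial in $n$ and $k$. All the assertions follow. ∎

**Corollary 1.** Let $f(x)=\max_j(\langle a_j,x\rangle-b_j)$ have integer coefficients bounded by $2^L$ and be given by a deterministic routine returning a maximizing row. Then $f$ can be minimized on $[0,1]^n$ to accuracy $2^{-L}$, with probability at least $9/10$, in polynomial time and with $O(n^{3/2}L\log(nL))$ bits. With the same probability and bounds, one can exactly minimize a submodular function on $n$ elements, given by its values, if these are integers bounded by $2^L$.

**Proof.** Apply Theorem 1 to the epigraph of $f$ over $[0,1]^n$, truncated at a height $2^{O(L)}$ that exceeds $\max f$ by at least $2$. An interior point lies above the center of the cube.

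Normalize the submodular function to vanish on the empty set. Its Lovász extension then has the stated form, with $L+1$ in place of $L$, and the greedy algorithm returns a maximizing row [15]. The value of the extension at $x$ is an average of the values of the function on the level sets of $x$. So if $x$ minimizes the extension with error less than $1$, one of these level sets is a minimizer. ∎
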